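# Finite-sample bounds for the multi-stage rank nearest neighbor rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das Gupta and Lin found the limiting probabilities of misclassification of the M-stage rank nearest neighbor rule for two densities and fixed M. We give finite-sample bounds, uniform in M ≤ ∞, for any number of arbitrary univariate populations whose shares of the training sample are bounded below. The approach to the limit is governed by a squared modulus of continuity of the posterior probabilities. For the error probabilities given the training sample we prove an exponential bound and, under a sharp condition on this modulus, asymptotic normality. For two populations their fluctuations are sub-Gaussian uniformly in the distributions.

*Key words.* Classification, rank nearest neighbor rule, conditional probability of misclassification, rate of convergence, runs.

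*AMS classification.* 62H30, 62G20.

## 1. Introduction.

The rank nearest neighbor (RNN) rule was proposed by Das Gupta and Lin [7]. It is a rank version of the nearest neighbor (NN) rule of Fix and Hodges [11] and Cover and Hart [6], and it draws on an idea of Anderson [1]. For $s\ge2$ populations (or classes) it works as follows. Pool independent training samples of fixed sizes $n_1,\dots,n_s$. Let $U_l$ and $V_l$ be the $l$th observations to the left and to the right of the observation $Z$ to be classified. At stage $l=1,2,\dots$:

(i) If $U_l$ and $V_l$ have the same class, or only one of them exists, choose that class. If neither exists, choose at random.

(ii) If their classes differ and $l<M$, go to the next stage.

(iii) If their classes differ and $l=M$, choose between the two by a fair coin.

We allow $M=\infty$.

Theorem 3.1 of [7] gives the limiting probability of each decision, and hence the limiting probabilities of misclassification (PMC). It assumes two populations, a fixed $M$, and densities continuous at the point considered. Bagui and Pal [2] extended the limit to $s$ populations, and Bagui and Vaughn [3] treated a voting variant. These are limits of averages over the training sample, and we know of no rate of convergence for the multi-stage rule. The behavior of the PMC *given* the training sample is left open in Note 1 of [7], even for $M=1$.

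More is known for rules based on distances. Stone [15] and Devroye [9] removed the continuity assumptions, Cover [5] found a rate for smooth densities, and Wagner [16] and Fritz [12] studied the conditional error. These results do not cover the RNN rule, in which the number of neighbors consulted is random and, for $M=\infty$, unbounded.

Let $N=\sum n_i$ and $p_i=n_i/N$. Our standing assumption is that $p_i\ge p$ for a fixed $p>0$. The c.d.f.'s $F_1,\dots,F_s$ are arbitrary. The letters $C,c$ denote positive constants that depend only on $p$ (note that $s\le1/p$) and may change from line to line.

Write $L_i^{(M)}$ for the conditional PMC of class $i$ and $\alpha_i^{(M)}$ for the value given by the limit formula of [7] and [2]. In Section 2 we show that
$$\sup_M|EL_i^{(M)}-\alpha_i^{(M)}|\le C(\Delta+1/N).$$
Here $\Delta$, defined in (1.3), tends to zero for any fixed populations. For the total PMC with $M=1$ the term $\Delta$ is of the exact order, up to $O(1/N)$, for all populations.

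In Section 3 we prove that, for $t\ge1$, with probability at least $1-e^{-t}$,
$$\sup_M|L_i^{(M)}-\alpha_i^{(M)}|\le C\big(\Delta+\sqrt{t/N}\big).$$
When the $p_i$ converge, we also show that $\Delta=o(N^{-1/2})$ is necessary and sufficient for all the $\sqrt N(L_i^{(M)}-\alpha_i^{(M)})$ to have centered normal limits. In Section 4 we show that, for $s=2$, $L_i^{(M)}$ is sub-Gaussian about its mean, with constants that depend neither on $M$ nor on the populations.

We now fix the notation. Equal observations, $Z$ included, are ordered by independent uniform marks, which count as part of the sample. We make two order-preserving changes of scale. First, with $\bar F=s^{-1}\sum F_i$, replace an observation $x$ with mark $u$ by $\bar F(x-)+u\{\bar F(x)-\bar F(x-)\}$. On this *first scale* the populations have densities $f_i$ on $[0,1]$ with $\sum f_i=s$. Next apply $H(y)=\int_0^y\sum p_if_i$, whose derivative lies between $sp$ and $s$. On the resulting scale, which is used unless we say otherwise, class $i$ has density $q_i/p_i$, where
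$$q_i(H(y))=p_if_i(y)\Big/\sum_jp_jf_j(y).$$
Thus $q=(q_1,\dots,q_s)$ is the vector of posterior probabilities.

For a probability vector $x$ with Euclidean norm $|x|$, put $\tau=1-|x|^2$ and
$$\pi_i^{(M)}(x)=x_i^2\sum_{l=0}^{M-2}\tau^l+x_i\tau^{M-1},\qquad \pi_i^{(\infty)}(x)=x_i^2/|x|^2.\tag{1.1}$$
For $s=2$ this is (3.7) of [7]. Let $\varphi_i^{(M)}(z)$ be the probability, given the training sample, that $z$ is assigned to class $i$. Then
$$p_iL_i^{(M)}=\int_0^1q_i(1-\varphi_i^{(M)})\,dz,\qquad p_i\alpha_i^{(M)}=\int_0^1q_i\{1-\pi_i^{(M)}(q)\}\,dz.\tag{1.2}$$
Finally, let
$$\Delta=\sup_{0<h\le1/N}\int_0^{1-h}|q(z+h)-q(z)|^2dz.\tag{1.3}$$

## 2. PMC's of the M-stage RNN rule.

All rules with $M>N$ coincide, and $\pi_i^{(M)}\to\pi_i^{(\infty)}$ uniformly. It therefore suffices to prove bounds for finite $M$ with constants free of $M$.

**Lemma 2.1.** *For fixed populations, $\Delta\to0$ as $N\to\infty$. If the $p_i$ converge, then $q$ converges in $L^1$ to the function formed with their limits. If $q$ has total variation $v$, then $\Delta\le2v/N$.*

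*Proof.* Approximate $f=(f_1,\dots,f_s)$ within $\varepsilon$ in $L^2$ by its averages over $J$ equal intervals. The map from $f(y)$ to $q(H(y))$ has Lipschitz constant at most $C$, and $H'\le s$. So $q$ is within $C\varepsilon$ in $L^2$ of a step function with $J$ steps, and $\sqrt\Delta\le C\varepsilon+\sqrt{2J/N}$. The values and jump points of this step function depend continuously on the $p_i$. This proves the first two assertions. The third follows from $\int|q(z+h)-q(z)|dz\le vh$. ∎

The next lemma expands the decision probability to second order, uniformly in $M$. Put $\theta=1-1/s$ and $\rho=1-1/(2s)$.

**Lemma 2.2.** *Suppose the classes of $V_l$ and $U_l$, $l\ge1$, are independent, with distributions $x_l$ and $x_{-l}$. Let $G$ be the probability of choosing class $i$, and let $T$ be the first $l$ at which the two classes agree. For a probability vector $x$ put*
$$d_l=|x_l-x|+|x_{-l}-x|,\qquad D=\sum_l\rho^ld_l^2.$$
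*Then*
$$|G-\pi_i^{(M)}(x)|\le C\sqrt D,\qquad P(T>m)\le\rho^m+CD,\tag{2.1}$$
$$\Big|G-\pi_i^{(M)}(x)-\sum_{l\le M}w_l(x)\cdot(x_l+x_{-l}-2x)\Big|\le CD.\tag{2.2}$$
*The vector functions $w_l$ depend only on $i,l,M$. Their supremum norms and Lipschitz constants are at most $C\rho^l$.*

*Proof.* Let $G_l$ be the probability of choosing $i$ when the rule is started at stage $l$. Let $Q(g)$ be the diagonal matrix with $j$th entry $1\{j=i\}-g$. It has norm at most one for $0\le g\le1$, and
$$G_l=G_{l+1}+x_l\cdot Q(G_{l+1})x_{-l}\quad(l<M),\qquad G_M=\tfrac12(x_M+x_{-M})_i .$$
The numbers $g_l=\pi_i^{(M-l+1)}(x)$ satisfy the same equations with every $x_{\pm l}$ replaced by $x$.

Put $b_l=x_l-x$ and $e_l=G_l-g_l$. Subtraction gives $e_l=\tau e_{l+1}+r_l$ for $l<M$, where
$$r_l=x_l\cdot Q(G_{l+1})x_{-l}-x\cdot Q(G_{l+1})x.$$
It also gives $e_M=r_M:=\frac12(b_M+b_{-M})_i$. Since $|r_l|\le d_l$ and $\tau\le\theta$,
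$$e_1=\sum_{l\le M}\tau^{l-1}r_l,\qquad |e_l|\le\sum_{k\ge l}\theta^{k-l}d_k .\tag{2.3}$$
The first part of (2.1) follows by the Cauchy–Schwarz inequality. Taking all $x_{\pm l}$ equal shows that every $\pi_i^{(M)}$ has Lipschitz constant at most $2s$.

For $l<M$ we have
$$|r_l-(b_l+b_{-l})\cdot Q(g_{l+1})x|\le d_l|e_{l+1}|+d_l^2 .$$
Take $w_l=\tau^{l-1}Q(g_{l+1})x$ for $l<M$, and let $w_M$ be $\frac12\tau^{M-1}$ times the $i$th unit vector. Their norms and Lipschitz constants are at most $Cl\theta^l\le C\rho^l$. By (2.3), the left side of (2.2) is at most
$$\sum_l\theta^{l-1}d_l^2+\sum_{l<k}\theta^{k-2}d_ld_k\le C\sum_ll\theta^ld_l^2\le CD.$$

Finally, $P(T>m)=\prod_{l\le m}(1-x_l\cdot x_{-l})$, and $x_l\cdot x_{-l}\ge1/s-d_l$. If $d_l\le1/(2s)$ for all $l\le m$, the product is at most $\rho^m$. Otherwise let $l$ be the first exception. The product is then at most $\rho^{l-1}\le4s^2\rho^{l-1}d_l^2\le CD$. ∎

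Extend $q$ to the line with period one. Under $\tilde P$, let the points of the $s$ classes form independent Poisson processes with intensities $Nq_i$. The pooled process has constant intensity $N$. Given the positions, the classes are independent, with distribution $q(z)$ at position $z$. Put $\delta^2=\Delta+2/N$. By the triangle inequality in $L^2[0,1]$,
$$\|q(\cdot+h)-q\|\le(1+N|h|)\delta\quad\text{for all real }h.\tag{2.4}$$

Let $A_k(z)=[z-k/N,z+k/N]$. Let $K(z)$ be the least $k\ge1$ such that, for some $l\le k$, both $U_l$ and $V_l$ lie in $A_k(z)$ and have the same class. Put $K(z)=\infty$ if there is no such $k$. This is a radius of stabilization of the kind used by Penrose and Yukich [14]. The points in $A_k(z)$ determine the event $\{K(z)=k\}$. On that event they also determine every $\varphi_i^{(M)}(z)$, and $\varphi_i^{(M)}(z)=\varphi_i^{(k)}(z)$ for $M\ge k$.

**Lemma 2.3.** *There are a constant $c_0>0$, depending only on $p$, and a function $\beta\ge0$ with $\int_0^1\beta\le C\delta^2$, such that*
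$$\tilde P(K(z)>k)\le C\{e^{-c_0k}+\beta(z)\},\qquad|\tilde E\varphi_i^{(M)}(z)-\pi_i^{(M)}(q(z))|\le C\sqrt{\beta(z)},\tag{2.5}$$
$$\Big|\int_0^1q_i\{\tilde E\varphi_i^{(M)}-\pi_i^{(M)}(q)\}dz\Big|\le C\delta^2.\tag{2.6}$$

*Proof.* Write $V_l=z+S_l/N$ and $U_l=z-S_{-l}/N$. The variables $S_{\pm l}$ are Gamma$(l)$, whatever $z$ may be. Condition on them, and apply Lemma 2.2 with $x=q(z)$ and $x_{\pm l}=q(z\pm S_{\pm l}/N)$. Let $\beta(z)=\tilde ED$. By (2.4),
$$\int_0^1\beta\le C\delta^2\sum_l\rho^lE(1+S_l)^2\le C\delta^2.$$
If $T\le m=\lfloor k/2\rfloor$ and $S_{\pm m}\le k$, then $K(z)\le k$. Hence (2.5) follows from (2.1) and the exponential tail bound for Gamma variables.

For (2.6), only the linear terms in (2.2) need attention. Put $u(z)=q_i(z)w_l(q(z))$ and $h=S_l/N$. Since $S_l$ and $S_{-l}$ have the same law, the $l$th linear term contributes the expectation of
$$\int_0^1u(z)\cdot\{q(z+h)+q(z-h)-2q(z)\}dz=-\int_0^1\{u(z+h)-u(z)\}\cdot\{q(z+h)-q(z)\}dz .$$
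By (2.4) this is at most $C\rho^l(1+S_l)^2\delta^2$ in absolute value. Summing over $l$ proves (2.6). ∎

We return to fixed sample sizes through a density ratio. The binomial–Poisson bound in the next proof is known; see [10].

**Lemma 2.4.** *Let $A\subset[0,1]$ have measure $|A|\le p/2$. The law of the labelled training points in $A$ has a density $\Lambda_A\le1+C|A|$ with respect to their law under $\tilde P$.*

*Proof.* Given the class counts in $A$, the two laws agree. So $\Lambda_A$ is a product over the classes of ratios of Binomial$(n,a)$ to Poisson$(na)$ probabilities. Here $n=n_i$, and $a\le|A|/p\le\frac12$ is the probability of $A$ under class $i$. At a count $m\le n$, the logarithm of the ratio is
$$\sum_{j<m}g(j)+n\{\log(1-a)+a\},\qquad g(y)=\log\frac{1-y/n}{1-a}.$$
The function $g$ decreases and vanishes at $na$. The sum is therefore at most
$$g(0)+\int_0^{na}g=g(0)-n\{\log(1-a)+a\}.$$
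Thus each ratio is at most $1/(1-a)$. ∎

**Theorem 2.1.** *Let the populations be arbitrary, and let $p_i\ge p$ for all $i$. Then*
$$\sup_{1\le M\le\infty}|EL_i^{(M)}-\alpha_i^{(M)}|\le C(\Delta+1/N),\tag{2.7}$$
$$\sum_ip_i(EL_i^{(1)}-\alpha_i^{(1)})\ge c\Delta-C/N.\tag{2.8}$$
*Moreover, for fixed populations and almost every $y$ on the first scale, with $z=H(y)$,*
$$\sup_{1\le M\le\infty}|E\varphi_i^{(M)}(z)-\pi_i^{(M)}(q(z))|\to0\quad\text{as }N\to\infty.\tag{2.9}$$

*Proof.* Put $k(z)=\lfloor N\min(z,1-z,p/4)\rfloor$ and $K'=\min\{K(z),k(z)\}$. Let $\psi$ equal $\varphi_i^{(M)}(z)$ when $K(z)\le k(z)$, and $1$ otherwise. Then $\psi1\{K'=k\}$ is determined by the points in $A_k(z)$. Applying Lemma 2.4 for each $k$ gives
$$E\varphi_i^{(M)}(z)\le E\psi\le\tilde E\psi+C\tilde EK'/N\le\tilde E\varphi_i^{(M)}(z)+\tilde P(K(z)>k(z))+C\tilde EK'/N.$$
The same argument applies to $1-\varphi_i^{(M)}$. By (2.5), $\tilde EK'\le C\{1+N\beta(z)\}$. Hence
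$$|E\varphi_i^{(M)}(z)-\tilde E\varphi_i^{(M)}(z)|\le C\{N^{-1}+e^{-c_0k(z)}+\beta(z)\}.\tag{2.10}$$
Since $\int_0^1e^{-c_0k(z)}dz\le C/N$, (2.6) and (2.10) give (2.7).

For $M=1$ we may replace $K(z)$ by $K_1(z)$, the least $k\ge1$ for which $U_1,V_1\in A_k(z)$. We have $\tilde P(K_1(z)>k)\le2e^{-k}$, so (2.10) then holds without $\beta$. Put $\omega(u)=\|q(\cdot+u/N)-q\|$. Since $\pi_i^{(1)}(x)=x_i$, the left side of (2.8) is within $C/N$ of
$$E\int_0^1q(z)\cdot\{q(z)-\tfrac12q(z+S_1/N)-\tfrac12q(z-S_1/N)\}dz=\tfrac12E\omega(S_1)^2.$$
For $0\le h,u\le1$ we have $\omega(h)\le\omega(u)+\omega(u+h)$. Squaring and integrating over $u$ gives
$$\omega(h)^2\le4\int_0^2\omega^2\le4e^2E\omega(S_1)^2.$$
This proves (2.8).

Finally, let $y\in(0,1)$ be a Lebesgue point of $f$. By the bounds on $H'$, we have $k(z)\to\infty$ and, for each fixed $u$,
$$N\int_{|v-z|\le u/N}|q(v)-q(z)|^2dv\to0.$$
The $S_{\pm l}$ have bounded densities, so $\tilde Ed_l^2\to0$ for each $l$. Therefore $\beta(z)\to0$, and (2.9) follows from (2.5) and (2.10). ∎

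Statement (2.9) contains Theorem 3.1 of [7], without densities or continuity and uniformly in $M$.

## 3. Conditional PMC's of the M-stage RNN rule.

We shall use Bernstein's inequality in the following form (see [8]). Suppose the martingale differences $\xi_j$ have $r$th conditional absolute moments at most $v_jb^{r-2}r!$ for all $r\ge2$, where $v_j$ and $b$ are constants. Then $|\sum\xi_j|\le C\{(u\sum v_j)^{1/2}+bu\}$ with probability at least $1-2e^{-u}$.

**Lemma 3.1.** *Let $1\le k\le pN/12$. Let $\psi(z)\in[0,1]$ be determined by $z$ and the points in $A_k(z)$, and let it vanish outside $[k/N,1-k/N]$. Put $W=\int\psi$ and $\mu=\tilde EW$. Then, with $P$-probability at least $1-Ce^{-u}$,*
$$|W-\mu|\le C\big(\sqrt{k\mu u/N}+ku/N\big).$$

*Proof.* Cut $[0,1]$ into consecutive cells of length $k/N$, the last possibly shorter. Group the cells by their index modulo $r=\lceil12/p\rceil$. Enlarge each cell by $k/N$ on both sides, within $[0,1]$. In one group the enlarged cells do not overlap, and their total length is at most $3/r+3k/N\le p/2$.

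Under $\tilde P$, the integrals of $\psi$ over the cells of a group are independent and lie in $[0,k/N]$. Their variances add up to at most $k\mu/N$. Apply Bernstein's inequality, transfer the resulting bound to $P$ by Lemma 2.4, and add over the $r$ groups. ∎

**Theorem 3.1.** *Let the populations be arbitrary, and let $p_i\ge p$ for all $i$. For every $t\ge1$,*
$$P\Big[\max_i\sup_{1\le M\le\infty}|L_i^{(M)}-\alpha_i^{(M)}|>C\big(\Delta+\sqrt{t/N}\big)\Big]\le e^{-t}.\tag{3.1}$$
*In particular, for fixed populations this supremum tends to zero almost surely as $N\to\infty$.*

*Proof.* Put $\varepsilon=\delta^2+\sqrt{t/N}$. We may suppose that $\varepsilon$ is smaller than a suitable constant, since otherwise (3.1) is trivial. Let $k_1=\lceil c_0^{-1}\log(1/\varepsilon)\rceil$. Then $k_1\le C\log N$ and $k_1\le pN/12$. With $I=[k_1/N,1-k_1/N]$, define
$$W_{k,M}=\int_Iq_i(1-\varphi_i^{(M)})1\{K=k\}dz,\qquad W_*=\int_I1\{K>k_1\}dz .$$
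By Lemma 2.3 and $\delta^2\le\varepsilon$, we have $\tilde EW_{k,M}\le Ce^{-c_0k}$ for $k\le k_1$, and $\tilde EW_*\le C\varepsilon$.

Under either $P$ or $\tilde P$, the sum $\sum_{k\le k_1}W_{k,M}$ is within $W_*+2k_1/N$ of $\int_0^1q_i(1-\varphi_i^{(M)})$. Together with (2.6), this gives for all $M$
$$\Big|p_i(L_i^{(M)}-\alpha_i^{(M)})-\sum_{k\le k_1}(W_{k,M}-\tilde EW_{k,M})\Big|\le W_*+C(\varepsilon+k_1/N).\tag{3.2}$$

For each $k$ there are at most $k$ distinct variables $W_{k,M}$. Apply Lemma 3.1 to each of them with $u=t+k$, and to $W_*$ with $u=t$. Outside an event of probability $Ce^{-t}$ we obtain
$$\sup_M|W_{k,M}-\tilde EW_{k,M}|\le C\big(e^{-ck}\sqrt{t/N}+k^2t/N\big)\quad(k\le k_1),\qquad W_*\le C(\varepsilon+k_1t/N).\tag{3.3}$$
Hence
$$\sup_M|L_i^{(M)}-\alpha_i^{(M)}|\le C(\varepsilon+k_1^3t/N)\le C\varepsilon,$$
because $t/N\le\varepsilon^2$. Increasing $t$ by a constant gives (3.1). The last assertion follows from Lemma 2.1 and the Borel–Cantelli lemma, with $t=2\log N$. ∎

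Because (3.1) holds for all $M$ at once, $M$ may be chosen from the training sample.

For $M=1$, repeat the proof with $K_1$ in place of $K$, with $\varepsilon=\sqrt{t/N}$, and with the Poisson mean in place of $\alpha_i^{(1)}$. That mean is within $C/N$ of $EL_i^{(1)}$, so
$$P\big[|L_i^{(1)}-EL_i^{(1)}|>C\sqrt{t/N}\big]\le e^{-t}\qquad(t\ge1).\tag{3.4}$$

To describe the limit law, fix $i$ and $M$. For a probability vector $x$, consider the *homogeneous model* in which the classes form Poisson processes on the line with constant intensities $x_j$. Put $\xi(u)=x_i\{1-\varphi_i^{(M)}(u)\}$, and let $\nu_j(u)$ count the points of class $j$ in $[-u,u]$. Define
$$v(x)=\int_{-\infty}^\infty\operatorname{Cov}(\xi(0),\xi(u))du,\qquad\gamma_j(x)=\lim_{u\to\infty}\operatorname{Cov}(\xi(0),\nu_j(u)).$$

In this model $\beta=0$. The piece $\xi(u)1\{K(u)=k\}$ therefore has $L^2$ norm at most $Ce^{-c_0k/2}$, and it depends only on the points in $[u-k,u+k]$. It follows that $v$ and $\gamma_j$ exist. They are the limits, uniformly in $x$, of the same quantities for $\xi1\{K\le m\}$ as $m\to\infty$.

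**Theorem 3.2.** *Fix the populations, and suppose that the $p_j$ converge to positive limits as $N\to\infty$. If $\Delta=o(N^{-1/2})$, then for each $i$ and each $M\le\infty$, $\sqrt N(L_i^{(M)}-\alpha_i^{(M)})$ converges in law to the centered normal law with (possibly zero) variance*
$$\sigma^2=p_i^{-2}\Big[\int_0^1v(q)dz-\sum_jp_j^{-1}\Big(\int_0^1\gamma_j(q)dz\Big)^2\Big].\tag{3.5}$$
*In (3.5), $p_j$ and $q$ take their limiting values. Conversely, if the limit is centered normal for $M=1$ and every $i$, then $\Delta=o(N^{-1/2})$.*

*Proof.* We combine blocking with a standard de-Poissonization argument (compare [4]). The derivations of (3.2) and (3.3) remain valid with $\varepsilon=\delta^2$, which is $o(N^{-1/2})$. Fix integers $m$ and $b>2m+1$. Form the blocks
$$[(l-1)b/N,\ (lb-1)/N],\qquad 1\le l\le N/b,$$
and call their union $A$. Let $A'$ be the set of $z$ for which $A_m(z)$ lies within one block, and put
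$$W'=\int_{A'}q_i(1-\varphi_i^{(M)})1\{K\le m\}dz.$$
The complement of $A'$ has measure at most $(2m+1)/b+b/N$. By (3.2), (3.3) and Lemma 3.1, with probability at least $1-Ce^{-t}$,
$$\sqrt N\,|p_i(L_i^{(M)}-\alpha_i^{(M)})-(W'-\tilde EW')|\le C\sqrt t\,(e^{-cm}+m/\sqrt b)+o(1).\tag{3.6}$$

Let $N_j$ count the points of class $j$ in $A$. Put $\zeta_0=\sqrt N(W'-\tilde EW')$ and $\zeta_j=(N_j-\tilde EN_j)/\sqrt N$. Under $\tilde P$, the vector $\zeta=(\zeta_0,\dots,\zeta_s)$ is $N^{-1/2}$ times a sum of independent centered vectors, one for each block, with bounded fourth moments.

Replace $q$ on each block by its average there. By Lemma 2.1 the $L^1$ error tends to zero. Keeping the positions, we can couple the classes so that they change in a vanishing expected fraction of the blocks. Hence the covariance matrix of $\zeta$ tends to $b^{-1}\int_0^1\Sigma(q)dz$. Here $\Sigma(x)$, which is continuous in $x$, is the covariance matrix for one block of length $b-1$ in the homogeneous model.

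By Lyapunov's theorem, $\zeta$ has a normal limit $\zeta^*$ under $\tilde P$. The variables $\zeta_1^*,\dots,\zeta_s^*$ are independent, with variances $(1-1/b)p_j$.

The probability $a_j$ of $A$ under class $j$ tends to $1-1/b$. The density of $P$ with respect to $\tilde P$ on $A$ is
$$\Lambda_A=\prod_j\frac{\Pr[\text{Poisson}(n_j(1-a_j))=n_j-N_j]}{\Pr[\text{Poisson}(n_j)=n_j]}.$$
By the local limit theorem for the Poisson law, it differs from $\prod_j\sqrt b\exp\{-b\zeta_j^2/(2p_j)\}$ by a quantity that tends to zero uniformly.

Thus, under $P$, $\zeta_0$ converges to the law of $\zeta_0^*$ given $\zeta_j^*+\zeta_j'=0$ for $1\le j\le s$. Here the $\zeta_j'$ are $N(0,p_j/b)$ variables, independent of each other and of $\zeta^*$. This law is centered normal, with variance
$$\operatorname{Var}\zeta_0^*-\sum_j\operatorname{Cov}(\zeta_0^*,\zeta_j^*)^2/p_j.$$
As $b\to\infty$ and then $m\to\infty$, this variance tends to $p_i^2\sigma^2$. Together with (3.6), this proves the first assertion.

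For the converse, (3.4) shows that $\sqrt N(L_i^{(1)}-EL_i^{(1)})$ is uniformly integrable. If $\sqrt N(L_i^{(1)}-\alpha_i^{(1)})$ converges in law, its means must be bounded, so it too is uniformly integrable. Its means then tend to zero, and (2.8) gives $\sqrt N\Delta\to0$. ∎

For $s=2$ and $M=1$, direct calculation gives $v(x)=\frac32x_i^2x_1x_2$ and $|\gamma_j(x)|=x_ix_1x_2$. Hence
$$p_i^2\sigma^2=\frac32\int q_i^2q_1q_2-\frac1{p_1p_2}\Big(\int q_iq_1q_2\Big)^2 .$$
Since $\int q_1q_2\le p_1p_2$, the Cauchy–Schwarz inequality shows that this is positive unless $F_1$ and $F_2$ are mutually singular. The order $N^{-1/2}$ in (3.1) therefore cannot be improved.

## 4. Conditional PMC's for two populations.

Let $s=2$. We show that (3.4) holds for every $M$, with no term in $\Delta$. The bounded differences inequality does not give this directly: if the classes alternate and $M=\infty$, one changed label can alter the decision in a fixed fraction of the gaps. We use instead the fact that a long sequence of ties forces many run lengths to match.

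Fix a point $a$, and split the points to its right into runs, that is, maximal strings of one class. Let $y_j$ be the first point of run $j$ and $\ell_j$ its number of points. Let $g_j$ be the interval between runs $j$ and $j+1$. Under $\tilde P$ there are infinitely many runs, and the $y_j$ are stopping times. Let $\mathcal F_j$ be generated by the labelled points in $(a,y_j]$.

**Lemma 4.1.** *For $u\ge0$ and positive integers $m_1,\dots,m_k$,*
$$\tilde P(N|g_j|>u\mid\mathcal F_j)\le(1+u)e^{-u},$$
$$\tilde P(\ell_j=m_1,\dots,\ell_{j+k-1}=m_k\mid\mathcal F_j)\le e^{-\lfloor k/2\rfloor}.$$

*Proof.* Suppose run $j$ is of class 1. Given $\mathcal F_j$, the variable $\eta=N\int_{y_j}^{y_{j+1}}q_2$ is standard exponential and independent of the later points of class 1. The first event requires that $(y_{j+1}-u/N,\,y_{j+1})$ lie to the right of $y_j$ and contain no point of class 1. Since $q_1+q_2=1$, this has probability at most $e^{-(u-\eta)_+}$, given $y_{j+1}$. The expectation of this bound is $(1+u)e^{-u}$.

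Next condition on the points of class 1. The event $\{\ell_j=m_1,\ell_{j+1}=m_2\}$ requires exactly $m_2$ points of class 2 between the $m_1$th and the $(m_1+1)$th points of class 1, counted from $y_j$. A Poisson variable takes a given positive value with probability at most $1/e$. This proves the second bound for $k=2$. Successive conditioning proves it in general. ∎

**Theorem 4.1.** *Let $s=2$, let $F_1,F_2$ be arbitrary, and let $p_1,p_2\ge p$. For every $M\le\infty$ and $\varepsilon>0$,*
$$P\big[|L_i^{(M)}-EL_i^{(M)}|>\varepsilon\big]\le Ce^{-cN\varepsilon^2}.$$

*Proof.* Let $1\le t\le cN$, $\varepsilon=\sqrt{t/N}$ and $k_1=\lceil2\log(1/\varepsilon)\rceil$. Partition $[0,1]$ into $\lceil2/p\rceil$ equal intervals, and let $J=[a,b]$ be one of them. We shall show that
$$\Phi_J=\int_Jq_i(\varphi_i^{(M)}-\varphi_i^{(1)})\,dz$$
is within $C\varepsilon$ of a constant with probability at least $1-Ce^{-t}$. The integrand vanishes except in the gaps between runs.

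Let $R_j$ be the least $k\le j$ with $\ell_{j-k+1}\ne\ell_{j+k}$, and put $R_j=\infty$ if there is none. Suppose $R_j=k$ and there are further runs on both sides of these $2k$ runs. For $z\in g_j$, the ties stop when the shorter of runs $j-k+1$ and $j+k$ is used up. So $\varphi_i^{(M)}(z)$ is a function of the $2k$ lengths and the class of run $j$. Whenever $R_j<\infty$, let $Y_j$ be $\int_{g_j}q_i$ multiplied by this function minus $\frac12$. Then $|Y_j|\le|g_j|$.

Let $\nu$ be the number of runs formed by the points in $J$. Let $\Gamma$ be the length of the longest subinterval of $J$ free of points. Summing over $k_1<j<\nu-k_1$, put
$$D_J=\sum Y_j1\{R_j\le k_1\},\qquad B_J=\sum|g_j|1\{R_j>k_1\}.$$
These quantities depend only on the points in $J$, and
$$|\Phi_J-D_J|\le B_J+(2k_1+2)\Gamma.\tag{4.1}$$
By Lemma 2.4, it suffices to control $D_J$, $B_J$ and $\Gamma$ under $\tilde P$.

For $k\le k_1$ define
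$$X_{j,k}=NY_{j+k-1}1\{R_{j+k-1}=k\},\qquad X_{j,*}=N|g_{j+k_1-1}|1\{R_{j+k_1-1}>k_1\}.$$
The variable $X_{j,k}$ is a function, the same for every $j$, of the labelled points in $[y_j,y_{j+2k}]$. It vanishes unless $\ell_{j+k},\dots,\ell_{j+2k-2}$ take values prescribed by $\mathcal F_{j+k}$. The gap $g_{j+k-1}$ is $\mathcal F_{j+k}$-measurable. Lemma 4.1 therefore gives
$$\tilde E(|X_{j,k}|^r\mid\mathcal F_j)\le C(r+1)!\,e^{-k/2}\qquad(r\ge1).\tag{4.2}$$
The same bound holds for $X_{j,*}$ with $k=k_1$.

Outside an event of probability $Ce^{-t}$, the interval $J$ contains at most $N$ points, and $N\Gamma$ and all $N|g_j|$ with $j\le N+k_1$ are at most $C(t+\log N)$. Note that $k_1(t+\log N)\le CN\varepsilon$. The sums $ND_J$ and $\sum_{j\le\nu}\sum_{k\le k_1}X_{j,k}$ differ by the contributions of at most $3k_1$ gaps. Hence, outside that event,
$$\Big|ND_J-\sum_{j\le\nu}\sum_{k\le k_1}X_{j,k}\Big|\le CN\varepsilon,\qquad NB_J\le\sum_{j\le\nu}X_{j,*},\qquad k_1\Gamma\le C\varepsilon.\tag{4.3}$$

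Fix $k$ and a residue class modulo $2k$. For $j\le N$ in this class, the variables
$$\{X_{j,k}-\tilde E(X_{j,k}\mid\mathcal F_j)\}1\{y_j\le b\}$$
are martingale differences. By (4.2) and Bernstein's inequality, the absolute value of their sum is at most $C(\sqrt{Ne^{-k/2}u}+u)$ with probability at least $1-2e^{-u}$. Take $u=t+k$, and add over the residue classes and over $k\le k_1$. The total is at most $C(\sqrt{Nt}+k_1^3t)\le CN\varepsilon$, outside an event of probability $Ce^{-t}$.

The same argument applies to $X_{j,*}$, whose conditional means are at most $Ce^{-k_1/2}\le C\varepsilon$. Thus $B_J\le C\varepsilon$ outside an event of probability $Ce^{-t}$.

There remains the sum
$$\Xi=\sum_{j\le\nu}\sum_{k\le k_1}\tilde E(X_{j,k}\mid\mathcal F_j).$$
By the strong Markov property and (4.2), the inner sum is a fixed function of $y_j$ and its class, bounded by $C$. Inserting a point in $J$ affects only whether that point and its successor begin runs. It therefore changes $\Xi$ by at most $C$.

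Given their number, the labelled points in $J$ are independent and identically distributed. McDiarmid's inequality [13] states that a function of $n$ independent variables, which changes by at most $d$ when one variable is changed, deviates from its mean by more than $d\sqrt{nt/2}$ with probability at most $2e^{-t}$. So $\Xi$ is within $C\sqrt{Nt}$ of its conditional mean, outside an event of probability $Ce^{-t}$. That conditional mean is a $C$-Lipschitz function of the number of points, which is Poisson with mean at most $N$. Hence $\Xi$ is within $C\sqrt{Nt}=CN\varepsilon$ of a constant, outside an event of probability $Ce^{-t}$.

With (4.1) and (4.3), this proves the claim for $\Phi_J$. Add over $J$ and use (3.4). For each $t\ge1$ we obtain a constant $m_t$ such that
$$P\big[|L_i^{(M)}-m_t|>C\sqrt{t/N}\big]\le Ce^{-t};$$
for $t>cN$ this is trivial. Once the right side is below $\frac12$, a median of $L_i^{(M)}$ lies within $C\sqrt{t/N}$ of $m_t$. The same bound therefore holds about the median. Integrating it shows that the mean and the median differ by at most $C/\sqrt N$, and the theorem follows. ∎

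**Note 1.** Suppose $s=2$ and the likelihood ratio has a bounded number of monotone pieces, as it does for any two normal populations. By Lemma 2.1, $\Delta=O(1/N)$. The PMC's are then within $O(1/N)$ of $\alpha_i^{(M)}$, uniformly in $M$, and Theorem 3.2 applies when the $p_i$ converge. If $q$ satisfies a Hölder condition of order $\kappa$ with a fixed constant, then $\Delta=O(N^{-2\kappa})$. In that case $\kappa>1/4$ suffices for Theorem 3.2.

**Note 2.** The term $\Delta$ in (2.7) cannot be reduced in order for any $M$. Take $s=2$ and $n_1=n_2$, and let $q_1$ alternate between $\frac12+\eta$ and $\frac12-\eta$ on $2J$ equal intervals. Then $\Delta\le8\eta^2$. Since $\pi_i^{(M)}(x)\ge x_i$ when $x_i\ge\frac12$, the average of the two $\alpha_i^{(M)}$ is at most $\frac12-2\eta^2$. As $J\to\infty$ with $N$ fixed, both populations tend weakly to the uniform law, so the average PMC tends to $\frac12$. For large $J$ the difference is therefore at least $\eta^2\ge\Delta/8$.

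**Note 3.** The bound (2.7) is never of smaller order than $1/N$. It does not address the rate $N^{-2}$ that Cover [5] found for the NN rule under smooth mixture sampling. We have not evaluated the constants, and we do not know whether Theorem 4.1 holds for $s>2$.
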